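\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dX}{d_{\mathbb{X}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\WD}{\mathsf{WD}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Maj}{\operatorname{Maj}}

\title{The Sharp Bias of Constant Stepsize Stochastic Approximation\\ with Decision-Dependent Markovian Noise}
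\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bias of stochastic approximation with constant stepsize $\alpha$ when the noise is a Wasserstein-contractive Markov chain controlled by the iterate. Hadavi, Mou, Samsonov and Wai obtained an $\cO(\alpha)$ bound under a local differentiability condition $\WD^*$ on the kernel, and left the exact bias open. We determine how much of this differentiability is needed. If the mean field has a linearization with quadratic error, and the one-step response of the system is differentiable at the root with modulus $\omega$, then the bias is at most a constant times
\[
\alpha\int_\alpha^1\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,\rmd r .
\]
For every $\omega$ this order is attained by a model with a linear mean field. Thus kernels that are only Lipschitz in the parameter have worst-case bias of order $\alpha\sqrt{\log(1/\alpha)}$, and an $\cO(\alpha)$ bias is guaranteed exactly when the integral converges at zero. In that case, under local second-order conditions, we compute the coefficient of $\alpha$ and the optimal order of the remainder. The upper bounds hold after $\cO(\alpha^{-1}\log(1/\alpha))$ iterations and require no stationary distribution.
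\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic approximation (SA) \citep{RM} looks for a zero $\theta^*$ of a function $\bar g:\R^d\to\R^d$ that can only be sampled. In reinforcement learning and adaptive Monte Carlo, the samples come from a Markov chain that is steered by the current parameter. The function of interest is then the mean field
\[
\bar g(\theta)=\int_\X g(\theta,x)\,\pi_\theta(\rmd x),
\]
where $\pi_\theta$ is the invariant law of a Markov kernel $P_\theta$ on a space $\X$. With a constant stepsize $\alpha>0$ and centered i.i.d.\ random fields $\xi_k$, the algorithm reads
\begin{equation}\label{eq:sa}
X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad
\theta_{k+1}=\theta_k+\alpha\bigl(g(\theta_k,X_{k+1})+\xi_{k+1}(\theta_k)\bigr).
\end{equation}
The iterates keep fluctuating at distance about $\sqrt\alpha$ from $\theta^*$. Averaging suppresses these fluctuations but leaves the bias $\E\theta_k-\theta^*$. Richardson--Romberg extrapolation reduces the bias, provided that it has a leading term of known order \citep{DDB}.

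Two earlier results on the bias of \eqref{eq:sa} are our starting point. Allmeier and Gast \citep{AG} proved a first-order expansion for finite $\X$ and coefficients that are four times differentiable in $\theta$. Hadavi, Mou, Samsonov and Wai \citep[Theorem 4.4]{HMSW} treated Wasserstein-contractive kernels on a compact metric space, and bounded the stationary bias by $\cO(\alpha)$. Their condition $\WD^*$ asks that $\theta\mapsto P_\theta\hat g$ be linear at $\theta^*$ up to a quadratic error, where $\hat g$ solves the Poisson equation at $\theta^*$. They pose the computation of the exact bias as an open problem \citep[Sections 4.2 and 5]{HMSW}. Their theorem also raises the question of whether a condition such as $\WD^*$ is needed at all when $\bar g$ itself is smooth.

We address both questions. The relevant time scale is the window of $n\asymp\log(1/\alpha)$ steps after which the noise forgets its past. In this window the parameter moves by about $\alpha\sqrt n$. A Wasserstein-contractive chain can remember the direction of the whole displacement, and the regularity of the kernel limits how strongly this memory feeds back into the drift. Our contributions are as follows.
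\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We replace $\WD^*$ by a family of conditions $\WD_\omega$, indexed by a modulus $\omega$. We prove that the bias is $\cO(\alpha I_\omega(\alpha))$ (Theorem~\ref{thm:bound}), where
\begin{equation}\label{eq:I}
I_\omega(\alpha):=\int_\alpha^1\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,\rmd r .
\end{equation}
The setting of \citep{HMSW} corresponds to $\omega(r)\asymp r$. The bound is still $\cO(\alpha)$ for $\omega(r)\asymp\log^{-\beta}(1/r)$ with $\beta>1/2$. A constant $\omega$ requires no differentiability of $P_\theta$ or of $g$, and gives $\cO(\alpha\sqrt{\log(1/\alpha)})$.
\item When $I_\omega(0)<\infty$, we give local conditions under which the bias equals $\alpha b+o(\alpha)$, with an explicit vector $b$ (Theorem~\ref{thm:exact}). For H\"older moduli of exponent $\gamma$, the remainder is $\cO(\alpha^{1+\gamma/2}\sqrt{\log(1/\alpha)})$. The result applies to Metropolis--Hastings, clipped and projected Langevin kernels.
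\item We prove matching lower bounds, for the bias under every modulus and for the remainder under every exponent (Theorem~\ref{thm:lower}). Each lower bound is attained by one fixed model for all small $\alpha$.
\end{itemize}

\paragraph{Related Work.}
When the kernel does not depend on $\theta$, bias expansions are known for linear SA \citep{HCX,LNS} and for smooth nonlinear SA \citep{HZCX,LKM}. Zhang and Xie \citep{ZX} prove a Gaussian approximation of the steady state under a quadratic linearization of the mean field at the root. They also show that a nondifferentiable mean field can cause a bias of order $\sqrt\alpha$. Bias bounds and expansions for nonlinear two-timescale SA appear in \citep{LBG,MS}. The logarithmic loss found here has a different origin from the effect in \citep{ZX}, since it occurs with a linear mean field. We are not aware of an earlier occurrence of this loss, or of the criterion $I_\omega(0)<\infty$, in the study of SA.

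Several of our tools are classical. Correcting the iterate by a solution of the Poisson equation goes back to M\'etivier and Priouret; see \citep{BMP}. The idea of using only the solution at $\theta^*$ for the bias is from \citep{HMSW}. Conditioning on a lagged iterate is used in \citep{SY,HZCX,HMSW}, Wasserstein perturbation bounds are developed in \citep{RS}, and generator comparison is the method of \citep{AG}. Our dyadic summation of correlations is in the spirit of \citep{MW}. The lower bound exploits the fact that majority is the Boolean function most correlated with the sum of its inputs \citep[Chapter 2]{OD}.

\paragraph{Notation.}
The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|_\infty$ for the supremum norm. Let $\F_k$ be the history of \eqref{eq:sa} up to time $k$. We write $\Delta=\theta-\theta^*$, $\Delta_k=\theta_k-\theta^*$, $g_\theta=g(\theta,\cdot)$, and $g_*,P_*,\pi_*$ for the objects at $\theta=\theta^*$. The positive constants $C,c$, and those hidden in $\cO(\cdot)$, depend on the model but not on $\alpha$, $k$ or the initial law. The same holds for the threshold implicit in ``small $\alpha$''.

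\section{Preliminaries and Problem Setup}\label{sec:setup}

Let $\X$ be a Polish space. Let $\dX$ be either a bounded complete metric that generates its topology, or the discrete metric. For a measurable function $f$ on $\X$, let $[f]$ be its Lipschitz constant. Let $W$ be the Wasserstein $1$-distance associated with $\dX$, so that $W(\nu,\nu')=\sup_{[f]\le1}|\nu f-\nu'f|$. For the discrete metric, $W$ is the total variation distance.

We fix a constant $L\ge1$, an integer $p\ge1$, and one of the two weights $w\equiv1$ and $w(\theta)=1+\|\Delta\|$. The first weight gives the setting of \citep{HMSW}. The second allows multiplicative noise, in exchange for a kernel that is less sensitive at large $\theta$, as in \citep{BCDKM}. All maps are jointly measurable.

\begin{assumption}\label{a:g}
For all $\theta,\theta'$, we have $\|g_\theta-g_{\theta'}\|_\infty\le L\|\theta-\theta'\|$ and $[g_\theta]\le Lw(\theta)$.
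\end{assumption}

\begin{assumption}\label{a:P}
There is $\lambda\in(0,1)$ such that, for all $\theta,\theta',x,x'$ and $t\ge0$,
\[
W\bigl(P^t_\theta(x,\cdot),P^t_\theta(x',\cdot)\bigr)\le L\lambda^t\dX(x,x'),\qquad
W\bigl(P_\theta(x,\cdot),P_{\theta'}(x,\cdot)\bigr)\le L\,\frac{\|\theta-\theta'\|}{w(\theta)} .
\]
\end{assumption}

By the contraction principle, each $P_\theta$ then has a unique invariant law $\pi_\theta$.

\begin{assumption}\label{a:stab}
We have $\bar g(\theta^*)=0$, and there is $\mu>0$ with $\langle\Delta,\bar g(\theta)\rangle\le-\mu\|\Delta\|^2$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{a:noise}
The fields $\xi_k$ are i.i.d.\ and centered, and $\xi_{k+1}$ is independent of $(\F_k,X_{k+1})$. Moreover, $\|\xi_1(\theta)\|_{2p}\le L(1+\|\Delta\|)$ and $\|\xi_1(\theta)-\xi_1(\theta^*)\|_2\le L\|\Delta\|$.
\end{assumption}

\begin{assumption}\label{a:lin}
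There is a matrix $J$ such that $\bar g(\theta^*+\Delta)=J\Delta+\cO(\|\Delta\|^2)$ as $\Delta\to0$.
\end{assumption}

Assumptions~\ref{a:stab} and~\ref{a:lin} give $\langle v,Jv\rangle\le-\mu\|v\|^2$ for all $v$. In particular, $J$ is Hurwitz and invertible.

We solve the Poisson equation at the root only. Put
\[
\hat g:=\sum_{t\ge0}P_*^tg_*,\qquad u:=P_*\hat g=\hat g-g_* ,
\]
and define the \emph{corrected drift}
\begin{equation}\label{eq:G}
G(\theta,\cdot):=P_\theta(g_\theta+u)-u=(P_\theta-P_*)\hat g+P_\theta(g_\theta-g_*).
\end{equation}
The first term on the right is the kernel response that appears in $\WD^*$. The second is the response of the update map.

\begin{lemma}\label{lem:poisson}
Under Assumptions~\ref{a:g}--\ref{a:noise}, the functions $\hat g$ and $u$ are bounded and Lipschitz, and $\pi_*u=0$. Moreover:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $G(\theta^*,\cdot)=0$, $\ \pi_\theta G(\theta,\cdot)=\bar g(\theta)$, $\ \|G(\theta,\cdot)-G(\theta',\cdot)\|_\infty\le C\|\theta-\theta'\|$, and $[G(\theta,\cdot)]\le Cw(\theta)$.
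\item The process $Y_k:=\Delta_k+\alpha u(X_k)$ satisfies
\begin{equation}\label{eq:Y}
Y_{k+1}=Y_k+\alpha G(\theta_k,X_k)+\alpha M_{k+1},
\end{equation}
where $\E[M_{k+1}\mid\F_k]=0$ and $\E[\|M_{k+1}\|^{2p}\mid\F_k]\le C(1+\|\Delta_k\|)^{2p}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:poisson} contains the proof.

\subsection{Relation to Prior Works}\label{sec:relation}

Assumptions 2.1--2.4 of \citep{HMSW} require a compact $\X$, one-step contraction and Lipschitz dependence in the Wasserstein $2$-distance, and a strongly monotone $\bar g$. They also require $g$ to be $C^3$ in $\theta$, with $g$ and its first two $\theta$-derivatives jointly Lipschitz. With the noise fields independent of the chain, they imply our Assumptions~\ref{a:g}--\ref{a:noise} with $w\equiv1$. The bias theorem of \citep{HMSW} further assumes a unique stationary law, a nonsingularity condition, and
\begin{equation}\label{eq:wdstar}
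\bigl\|(P_\theta-P_*)\hat g-\Lambda_*(\cdot)\Delta\bigr\|_\infty\le C\|\Delta\|^2\quad\text{near }\theta^*.\tag{$\WD^*$}
\end{equation}
We recover its conclusion without the first two of these hypotheses (Theorem~\ref{thm:bound} and Proposition~\ref{prop:cases}).

Two points in this comparison need care. First, $\Lambda_*$ is only required to be bounded in the statement of $\WD^*$, but the proof in \citep{HMSW} applies a lemma on Lipschitz functions to it. We treat the Lipschitz property as part of their hypothesis, because without it the bias can be of order $\alpha^{3/4}$ (Proposition~\ref{prop:needed}). Second, the moment bounds of \citep{HMSW} rest on the Lipschitz dependence of the Poisson solution on $\theta$, stated in their Lemma 2.5(2). This property is available under total variation type hypotheses \citep{Care}, but it can fail under Wasserstein contraction (Remark~\ref{rem:poisson}). We therefore prove the moment bounds by a different argument, and we use no result of \citep{HMSW}.

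Our theorems do not contain every earlier result. For smooth finite-state models, \citep{AG} obtains the smaller remainder $\cO(\alpha^2)$ for time averages and allows periodic chains. For noise that does not depend on $\theta$, \citep{LKM} allows updates that are unbounded in $x$.

\section{Basic Properties of the SA Process}\label{sec:basic}

The bias analysis needs the size of the fluctuations and their limiting law. Neither requires differentiability of the kernel.

\subsection{Finite-Time Moment Bound}

\begin{theorem}\label{thm:moments}
Under Assumptions~\ref{a:g}--\ref{a:noise}, for small $\alpha$ and all $k\ge0$,
\[
\E\|\Delta_k\|^{2p}\le Ce^{-c\alpha k}\,\E\|\Delta_0\|^{2p}+C\alpha^p .
\]
Every invariant law of $(\theta_k,X_k)$ satisfies $\E\|\Delta\|^{2p}\le C\alpha^p$.
\end{theorem}

This has the form of \citep[Theorem 3.1]{HMSW}. The proof, in Appendix~\ref{app:moments}, freezes the parameter over blocks of $\alpha^{-1/2}$ steps.

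From now on $\E\|\Delta_0\|^{2p}<\infty$. We define the burn-in time
\[
k_\alpha:=\frac{C_0}{\alpha}\log\frac{1+\E\|\Delta_0\|^{2p}}{\alpha},
\]
where $C_0$ is a sufficiently large constant that depends only on the model.

\subsection{Gaussian Approximation}

Let $\Gamma$ be the long-run covariance of the noise at the root, and let $\Sigma$ solve the associated Lyapunov equation:
\begin{equation}\label{eq:Sigma}
\Gamma:=\pi_*\bigl(\hat g\hat g^\top-uu^\top\bigr)+\E\bigl[\xi_1(\theta^*)\xi_1(\theta^*)^\top\bigr],\qquad J\Sigma+\Sigma J^\top+\Gamma=0 .
\end{equation}
Let $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular. For $h\in C^3(\R^d)$, put $|h|_3:=\|\nabla h(0)\|+\|\nabla^2h\|_\infty+\|\nabla^3h\|_\infty$.

\begin{theorem}\label{thm:gauss}
Under Assumptions~\ref{a:g}--\ref{a:lin} with $p\ge2$, for small $\alpha$, all $k\ge k_\alpha$ and all $h$ with $|h|_3<\infty$,
\[
\bigl|\E h(\Delta_k/\sqrt\alpha)-\E h(Z)\bigr|\le C|h|_3\sqrt{\alpha\log(1/\alpha)} .
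\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Quadratic test functions are allowed, so the theorem also identifies the second moments. For noise that does not depend on $\theta$, a sharper approximation is given in \citep{ZX}.

\section{Bias Characterization}\label{sec:bias}

Write $\Bias_k(\alpha):=\E\theta_k-\theta^*$. If the chain starts from an invariant law, this does not depend on $k$, and we write $\Bias(\alpha)$. By Theorem~\ref{thm:moments}, each statement below about $k\ge k_\alpha$ applies to every invariant law.

\paragraph{A First Estimate.}
We begin with an informal calculation in stationarity, where $\E G(\theta_k,X_k)=0$. Take $n\asymp\log(1/\alpha)$. By \eqref{eq:Y}, the displacement $\theta_k-\theta_{k-n}$ is essentially a martingale sum, of size $\alpha\sqrt n$. Freezing the parameter at time $k-n$ gives $\E\bar g(\theta_{k-n})=\cO(\alpha\sqrt n)$, and Assumption~\ref{a:lin} turns this into a bias of order at most $\alpha\sqrt n$. To do better, one must linearize $G$ along the displacement and study the correlation between its slope and the displacement.

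\subsection{Bias Bound via a Modulus of Differentiability}

A \emph{modulus} is a bounded, nondecreasing, concave function $\omega:(0,\infty)\to(0,\infty)$. We put $\omega(0):=\lim_{r\downarrow0}\omega(r)$, and this value may be positive.

\begin{assumption}[$\WD_\omega$]\label{a:wd}
There are a bounded measurable map $A:\X\to\R^{d\times d}$ and moduli $\omega,\kappa$ such that, for all $\theta,\theta',x,x'$ and $r=\max\{\|\theta-\theta^*\|,\|\theta'-\theta^*\|\}$,
\begin{equation}\label{eq:wd}
\bigl\|G(\theta,x)-G(\theta',x')-A(x)(\theta-\theta')\bigr\|\le\omega(r)\bigl(\|\theta-\theta'\|+\dX(x,x')\bigr)+\kappa(r)r^2 .
\end{equation}
\end{assumption}

The function $G$ vanishes on $\{\theta^*\}\times\X$. When $\omega(0)=0$, condition \eqref{eq:wd} says that $G$ is strictly differentiable along this set, up to an arbitrary perturbation of quadratic size. The condition is local. Its left side is always $\cO(r)$, so if it holds for small $r$, then it holds for all $r$ once $\kappa$ is multiplied by a constant.

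\begin{theorem}[Bias bound]\label{thm:bound}
Under Assumptions~\ref{a:g}--\ref{a:lin} and~\ref{a:wd}, with any $p\ge1$, for small $\alpha$ and all $k\ge k_\alpha$,
\[
\|\Bias_k(\alpha)\|\le C\alpha I_\omega(\alpha).
\]
\end{theorem}

For example, if $\omega(r)\asymp\log^{-\beta}(1/r)$ near zero, then
\[
\alpha I_\omega(\alpha)\asymp
\begin{cases}
\alpha\log^{1/2-\beta}(1/\alpha),&0\le\beta<1/2,\\
\alpha\log\log(1/\alpha),&\beta=1/2,\\
\alpha,&\beta>1/2.
\end{cases}
\]
The next proposition identifies the two ends of the scale of moduli.

\begin{proposition}\label{prop:cases}
Let Assumptions~\ref{a:g}--\ref{a:noise} hold.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Assumption~\ref{a:wd} always holds with $A=0$ and constant $\omega,\kappa$.
\item Suppose that $\|G(\theta,\cdot)-A(\cdot)\Delta\|_\infty=\cO(\|\Delta\|^2)$ as $\Delta\to0$, with $A$ Lipschitz. Then Assumption~\ref{a:lin} holds with $J=\pi_*A$, and Assumption~\ref{a:wd} holds with $\omega(r)=C\min\{r,1\}$ and constant $\kappa$. This is the case in the setting of \citep{HMSW} described in Section~\ref{sec:relation}, with $A=\Lambda_*+P_*\partial_\theta g(\theta^*,\cdot)$.
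\end{enumerate}
\end{proposition}

\paragraph{Proof Sketch for Theorem~\ref{thm:bound}.}
Let $(X^*_t)_{t\in\mathbb Z}$ be a stationary chain with kernel $P_*$, and put
\begin{equation}\label{eq:mn}
m_s:=\sum_{t=0}^{s-1}\E\bigl[A(X_t^*)\,g_*(X_0^*)\bigr].
\end{equation}
We show that the correlation between $A(X_k)$ and $\theta_k-\theta_{k-n}$ equals $\alpha m_n$ up to $\cO(\alpha\sqrt n\,\omega(\sqrt\alpha))$. This step replaces the controlled kernel by $P_*$, which was the obstacle identified in \citep[Section 4.2]{HMSW}. Bounding the summands of \eqref{eq:mn} one at a time would lead to $\sum_t\omega(\lambda^t)$. Instead we group the terms with $s\le t<2s$. Each group pairs a function of size $\omega(\lambda^s)$ with a centered sum of size $\sqrt s$, and summing over dyadic $s$ gives $I_\omega(\alpha)$. Complete proofs of the theorem and the proposition are in Appendix~\ref{app:bias}.

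\subsection{The Exact Asymptotic Bias}

To identify the coefficient, we need a second-order term in the mean field. It need not be a quadratic form, so one-sided second derivatives are allowed.

\begin{assumption}\label{a:Q}
There is a continuous $Q:\R^d\to\R^d$, with $Q(tv)=t^2Q(v)$ for $t\ge0$, such that $\bar g(\theta^*+\Delta)=J\Delta+Q(\Delta)+o(\|\Delta\|^2)$ as $\Delta\to0$.
\end{assumption}

\begin{theorem}[Exact bias]\label{thm:exact}
Let Assumptions~\ref{a:g}--\ref{a:lin}, \ref{a:wd} and~\ref{a:Q} hold, with $p\ge2$, $I_\omega(0)<\infty$ and $\kappa(0)=0$. Then the series in
\begin{equation}\label{eq:b}
b:=-J^{-1}\Bigl(\E Q(Z)+\sum_{t=0}^\infty\E\bigl[A(X_t^*)\,g_*(X_0^*)\bigr]\Bigr)
\end{equation}
converges, and the following statements hold.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item As $\alpha\to0$, we have $\sup_{k\ge k_\alpha}\|\Bias_k(\alpha)-\alpha b\|=o(\alpha)$.
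\item Let $\gamma\in(0,1]$. Suppose also that $\omega(r)+\kappa(r)\le Cr^\gamma$, that the coordinates of $Q$ are quadratic forms, and that the error in Assumption~\ref{a:Q} is $\cO(\|\Delta\|^{2+\gamma})$. Then, for small $\alpha$,
\[
\sup_{k\ge k_\alpha}\|\Bias_k(\alpha)-\alpha b\|\le C\alpha^{1+\gamma/2}\sqrt{\log(1/\alpha)} .
\]
\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:bias}. If $\bar g$ is $C^2$ and $A=\Lambda_*+P_*\partial_\theta g(\theta^*,\cdot)$, then \eqref{eq:b} becomes
\[
-Jb=\frac12\,\bar g''(\theta^*)[\Sigma]
+\sum_{t\ge1}\E\bigl[\partial_\theta g(\theta^*,X^*_t)\,g_*(X^*_0)\bigr]
+\sum_{t\ge0}\E\bigl[\Lambda_*(X^*_t)\,g_*(X^*_0)\bigr].
\]
The first two terms have the form known for decision-independent noise \citep{HZCX,LKM,LNS}, although $J$ and $\bar g''$ now include the variation of $\pi_\theta$. The third term comes from the response of the kernel. The theorem also justifies Richardson--Romberg extrapolation, since $2\Bias_k(\alpha)-\Bias_k(2\alpha)$ is of the order of the remainder.

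We next treat the three kinds of kernel considered in \citep{HMSW}. In both examples $w\equiv1$, Assumptions~\ref{a:g}, \ref{a:stab} and~\ref{a:noise} hold with $p=2$, and $g$ is $C^3$ in $\theta$ with bounded derivatives of orders one to three. The remaining hypotheses are checked in Appendix~\ref{app:examples}.

\begin{example}[Metropolis--Hastings kernels]\label{ex:mh}
Let $\dX$ be discrete and let $\nu$ be a probability measure on $\X$. Let $P_\theta$ be the Metropolis kernel with target proportional to $e^{-U(\theta,x)}\nu(\rmd x)$ and a symmetric proposal density $q(x,y)$ with respect to $\nu$. Suppose that $q$ is bounded above and away from zero, and that $U$ is $C^3$ in $\theta$ and bounded together with these derivatives. Suppose finally that, for some $\gamma\in(0,1]$,
\[
\sup_{a\in\R}\nu\bigl(|U(\theta^*,\cdot)-a|\le r\bigr)\le Cr^\gamma\qquad(r>0).
\]
Then Theorem~\ref{thm:exact}(2) applies with this $\gamma$. For a smooth potential with nondegenerate critical points on a compact interval, and uniform $\nu$, one can take $\gamma=1/2$.
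\end{example}

\begin{example}[Clipped and projected Langevin dynamics]\label{ex:proj}
Let $\X$ be a compact convex subset of a Euclidean space, with projection $\Pi$. Let
\[
X_{k+1}=\Pi\bigl(a(\theta_k,X_k)+\sigma(\theta_k)N_{k+1}\bigr),
\]
where the $N_k$ are independent standard Gaussian vectors. Suppose that $\inf\sigma>0$ and $\sup_\theta[a(\theta,\cdot)]<1$, and that $a$ and $\sigma$ are $C^3$ in $\theta$ with bounded derivatives of orders one to three. Suppose also that the first two $\theta$-derivatives of $a$ and $g$ at $\theta^*$ are Lipschitz in $x$. Then Theorem~\ref{thm:exact}(2) applies with $\gamma=1$.
\end{example}

\subsection{Sharpness}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every modulus $\omega$ there are two models with $d=1$, compact $\X$, $\xi_k=0$, $g$ affine in $\theta$, and $\bar g(\theta)=-\theta$, with the following properties. Both satisfy Assumptions~\ref{a:g}--\ref{a:lin} with $w\equiv1$ and every $p$, and Assumption~\ref{a:wd} with the given $\omega$ and every $\kappa$. In the Wasserstein $2$-distance, their kernels contract in one step and are Lipschitz in $\theta$. For all small $\alpha$, each has a unique invariant law, and:
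\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item in the first model, $\Bias(\alpha)\ge c\,\alpha I_\omega(\alpha)$;
\item in the second model, \eqref{eq:b} gives $b=0$, while $\Bias(\alpha)\ge c\,\alpha\,\omega(\sqrt\alpha)\sqrt{\log(1/\alpha)}$.
\end{enumerate}
\end{theorem}

The models are constructed in Appendix~\ref{app:lower}. Their state stores the past innovations, and the slope of the drift is a weighted majority vote of the recent ones.

By Theorems~\ref{thm:bound} and~\ref{thm:lower}(1), \emph{every model that satisfies Assumptions~\ref{a:g}--\ref{a:lin} and $\WD_\omega$ has bias $\cO(\alpha)$ if and only if $I_\omega(0)<\infty$}. A constant $\omega$ shows that $\alpha\sqrt{\log(1/\alpha)}$ is the exact worst-case order under Assumptions~\ref{a:g}--\ref{a:lin} alone. Part (2), with $\omega(r)=\min\{r,1\}^\gamma$, shows that the remainder in Theorem~\ref{thm:exact}(2) is optimal, including its logarithm.

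\begin{remark}\label{rem:poisson}
Let $u_\theta=\sum_{t\ge1}P_\theta^t(g_\theta-\bar g(\theta))$. In stationarity, the Poisson equation at $\theta_0$ gives the familiar identity $\E\bar g(\theta_0)=\E[u_{\theta_0}(X_1)-u_{\theta_1}(X_1)]$; compare \citep{LKM}. If $\theta\mapsto u_\theta$ were Lipschitz in the supremum norm, the right side would be $\cO(\alpha)$. So this map is not Lipschitz in the first model with constant $\omega$, although that model satisfies Assumptions 2.1--2.4 of \citep{HMSW}.
\end{remark}

Our last result shows that none of the three remaining local hypotheses can be deleted. In particular, $\WD^*$ alone does not imply that a first-order coefficient exists.

\begin{proposition}\label{prop:needed}
There are three models with $d=1$ that satisfy Assumptions 2.1--2.4, 4.1 and 4.2 of \citep{HMSW}, and have the following respective properties.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
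\item $\Lambda_*$ is bounded but not Lipschitz, Assumption~\ref{a:lin} fails, and $\Bias(\alpha)\sim c\alpha^{3/4}$.
\item $\Lambda_*=0$, all hypotheses of Theorem~\ref{thm:exact}(1) hold except Assumption~\ref{a:Q}, and $\Bias(\alpha)/\alpha$ has no limit.
\item $\Lambda_*=0$, all hypotheses of Theorem~\ref{thm:exact}(1) hold except $\kappa(0)=0$, and $\Bias(\alpha)\sim c\alpha$ although $b=0$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Under decision-dependent noise that mixes in Wasserstein distance, a smooth mean field does not by itself ensure a bias of order $\alpha$. The worst-case order is $\alpha I_\omega(\alpha)$, which lies between $\alpha$ and $\alpha\sqrt{\log(1/\alpha)}$. When $I_\omega(0)$ is finite and the second-order conditions hold, the leading coefficient is determined by the curvature of the mean field and a correlation series for the chain frozen at the root. Our proofs use a bounded metric and geometric contraction. We do not know the corresponding sharp rates for unbounded state spaces or for polynomial mixing.

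\appendix

\section{Properties of the Poisson Equation at the Root}\label{app:poisson}

In all appendices we translate the parameter so that $\theta^*=0$. We take $\alpha$ small and write
\[
\eps:=\sqrt\alpha,\qquad \ell:=\log(1/\alpha).
\]
Since $\dX$ is bounded, Assumption~\ref{a:P} gives, for every Lipschitz $f$,
\begin{equation}\label{eq:basic}
[P_\theta^tf]+\|P_\theta^tf-\pi_\theta f\|_\infty\le C\lambda^t[f],\qquad
\|(P_{\theta'}-P_\theta)f\|_\infty\le L[f]\,\frac{\|\theta'-\theta\|}{w(\theta)} .
\end{equation}
Invariance of $\pi_\theta$ and telescoping give
\begin{equation}\label{eq:pi}
\pi_\theta f-\pi_*f=\sum_{t\ge0}\pi_\theta(P_\theta-P_*)P_*^tf,\qquad\text{and hence}\qquad W(\pi_\theta,\pi_*)\le C\|\theta\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Since $\pi_*g_*=0$, the claims about $\hat g$ and $u$ follow from \eqref{eq:basic}. The two expressions in \eqref{eq:G} give $\pi_\theta G(\theta,\cdot)=\bar g(\theta)$ and $G(0,\cdot)=0$. We have $[g_\theta+u]\le Cw(\theta)$, so $[G(\theta,\cdot)]\le Cw(\theta)$. Next,
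\[
G(\theta,\cdot)-G(\theta',\cdot)=(P_\theta-P_{\theta'})(g_\theta+u)+P_{\theta'}(g_\theta-g_{\theta'}).
\]
Both terms are $\cO(\|\theta-\theta'\|)$, because the weights cancel in the first one. Finally, \eqref{eq:Y} holds with
\[
M_{k+1}=(g_{\theta_k}+u)(X_{k+1})-P_{\theta_k}(g_{\theta_k}+u)(X_k)+\xi_{k+1}(\theta_k).
\]
The moment bound follows from $\|g_\theta\|_\infty\le C(1+\|\theta\|)$ and Assumption~\ref{a:noise}.
\end{proof}

The lemma gives $\|\bar g(\theta)\|\le C\|\theta\|$. Under Assumption~\ref{a:lin}, we therefore have, for all $\theta$ and small $\alpha$,
\begin{equation}\label{eq:rho}
\rho(\theta):=\bar g(\theta)-J\theta=\cO(\|\theta\|^2),\qquad \|I+\alpha J\|\le e^{-\mu\alpha/2}.
\end{equation}
The second bound follows from $\|(I+\alpha J)v\|^2\le(1-2\mu\alpha+\alpha^2\|J\|^2)\|v\|^2$.

\section{Finite-Time Error Analysis}\label{app:moments}

\subsection{An Auxiliary Lemma}

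\begin{lemma}\label{lem:freeze}
Let Assumptions~\ref{a:g}--\ref{a:noise} hold. For every initial law, every fixed $\vartheta\in\R^d$ and every $t\ge1$,
\begin{equation}\label{eq:freeze0}
W(\Law X_t,\pi_\vartheta)\le C\lambda^t+\frac C{w(\vartheta)}\sum_{j<t}\lambda^{t-1-j}\,\E\|\theta_j-\vartheta\| .
\end{equation}
If the chain starts at a deterministic point $(\theta,x)$ and $1\le t\le c/\alpha$, then
\begin{align}
\max_{j\le t}\|\theta_j-\theta\|_{2p}&\le C\alpha\bigl(\sqrt t+t\|\theta\|\bigr),\label{eq:inc}\\
W(\Law X_t,\pi_\theta)&\le C\lambda^t+C\alpha\bigl(\sqrt t+t\|\theta\|\bigr)/w(\theta).\label{eq:freeze}
\end{align}
\end{lemma}

\begin{proof}
For Lipschitz $f$,
\[
\E f(X_t)-\E P_\vartheta^tf(X_0)=\sum_{j<t}\E\bigl[(P_{\theta_j}-P_\vartheta)P_\vartheta^{t-1-j}f(X_j)\bigr].
\]
Thus \eqref{eq:basic} gives \eqref{eq:freeze0}. By \eqref{eq:Y},
\[
\theta_j-\theta=\alpha\sum_{i<j}G(\theta_i,X_i)+\alpha\sum_{i=1}^jM_i+\alpha\bigl(u(X_0)-u(X_j)\bigr).
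\]
Let $\delta$ be the left side of \eqref{eq:inc}, which is finite by linear growth. The inequalities of Burkholder and Minkowski give
\[
\delta\le C\alpha t(\|\theta\|+\delta)+C\alpha\sqrt t\,(1+\|\theta\|+\delta)+C\alpha .
\]
If $\alpha t$ is small enough, the terms containing $\delta$ can be absorbed on the left. This proves \eqref{eq:inc}. Substituting it into \eqref{eq:freeze0} with $\vartheta=\theta$ gives \eqref{eq:freeze}.
\end{proof}

By the Markov property, these estimates can also be applied conditionally on any $\F_i$.

\subsection{Proof of Theorem~\ref{thm:moments}}

Put $q=2p$ and $T=\lceil1/\eps\rceil$, so that $\eps\le\alpha T\le2\eps$. Start the chain at $(\theta,x)$, and write $s=\|\theta\|$ and $D=\theta_T-\theta$. By \eqref{eq:inc}, $\|D\|_q\le C(\eps^{3/2}+\eps s)$. For $j<T$, Lemma~\ref{lem:freeze} gives
\[
\|\E g(\theta_j,X_{j+1})-\bar g(\theta)\|\le L\,\E\|\theta_j-\theta\|+Lw(\theta)\,W(\Law X_{j+1},\pi_\theta)\le C(1+s)(\eps+\lambda^j).
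\]
Summing over $j$ yields $\|\E D-\alpha T\bar g(\theta)\|\le C\eps^2(1+s)$. Taylor's formula gives
\[
\|\theta+D\|^q\le s^q+qs^{q-2}\langle\theta,D\rangle+C\bigl(s^{q-2}\|D\|^2+\|D\|^q\bigr).
\]
Taking expectations and using Assumption~\ref{a:stab}, we obtain
\[
\E\|\theta_T\|^q\le(1-q\mu\eps)s^q+C\eps\bigl(\eps s^q+\eps s^{q-1}+\eps^2s^{q-2}+\eps^{3q/2-1}\bigr).
\]
For each $\eta>0$, Young's inequality bounds $\eps s^{q-1}+\eps^2s^{q-2}$ by $\eta s^q+C_\eta\eps^q$. Also $3q/2-1\ge q$. Hence, for small $\eps$,
\[
\E\|\theta_T\|^q\le(1-\mu\eps)s^q+C\eps^{q+1}.
\]
Iterating this inequality proves the first claim at multiples of $T$, since $\eps/T\ge\alpha/2$. The times in between are covered by \eqref{eq:inc}.

Now let the initial law be invariant. For $N>0$, conditioning on the initial state gives
\[
\E\min\{N,\|\theta_0\|^q\}=\E\min\{N,\|\theta_k\|^q\}\le\E\min\{N,Ce^{-c\alpha k}\|\theta_0\|^q+C\eps^q\}.
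\]
Letting $k\to\infty$ and then $N\to\infty$ proves the second claim.\qed

\subsection{Restarting the Clock}\label{app:restart}

By Theorem~\ref{thm:moments}, we have $\|\theta_k\|_{2p}\le C\eps$ for all $k\ge C\alpha^{-1}\log((1+\E\|\theta_0\|^{2p})/\alpha)$. In Appendices~\ref{app:gauss} and~\ref{app:bias} we restart the clock at this time. It then suffices to prove each theorem for $k\ge C\ell/\alpha$. Put
\[
n:=\bigl\lceil2\ell/\log(1/\lambda)\bigr\rceil,\qquad\text{so that}\qquad n\asymp\ell,\quad\alpha^3\le\lambda^n\le\alpha^2 .
\]
Since $n\eps\le\sqrt n$, Lemma~\ref{lem:freeze} shows that, for all $k\ge0$ and $0\le t\le n$,
\begin{equation}\label{eq:warm}
\|\theta_k\|_{2p}\le C\eps,\qquad\|\theta_{k+t}-\theta_k\|_{2p}\le C\alpha\sqrt n,\qquad W(\Law X_{k+n},\pi_*)\le C\eps .
\end{equation}

\section{Proof of the Gaussian Approximation}\label{app:gauss}

Put $z_k=Y_k/\eps$ and $G_k=G(\theta_k,X_k)$. Then $z_{k+1}=z_k+\eps(G_k+M_{k+1})$, with $\|z_k\|_4\le C$ and $\|G_k\|_4\le C\eps$. The function
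\[
\Gamma_*:=P_*(\hat g\hat g^\top)-uu^\top+\E[\xi_1(0)\xi_1(0)^\top]
\]
is bounded and Lipschitz, and $\pi_*\Gamma_*=\Gamma$. The conditional covariance of $M_{k+1}$ is the covariance of $g_{\theta_k}+u$ under $P_{\theta_k}(X_k,\cdot)$, plus that of $\xi_{k+1}(\theta_k)$. We have $\|g_\theta+u-\hat g\|_\infty\le L\|\theta\|$. Together with \eqref{eq:basic} and Assumption~\ref{a:noise}, this gives
\[
\E[M_{k+1}M_{k+1}^\top\mid\F_k]=\Gamma_*(X_k)+\cO(\|\theta_k\|+\|\theta_k\|^2).
\]

\paragraph{Step 1: One-step expansion.}
Let $|f|_3\le1$, so that $\|\nabla f(z)\|\le1+\|z\|$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E f(z_{k+1})-\E f(z_k)=\eps\,\E\langle\nabla f(z_k),G_k\rangle+\tfrac\alpha2\,\E\langle\nabla^2f(z_k),\Gamma_*(X_k)\rangle+\cO(\eps^3).
\end{equation}
Let $k\ge n$ and $i=k-n$. By \eqref{eq:warm}, $\|z_k-z_i\|_4\le C\eps\sqrt n$. We have
\begin{align*}
\E\langle\nabla f(z_k),G_k\rangle
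&=\E\langle\nabla f(z_i),G(\theta_i,X_k)\rangle+\cO(\alpha\sqrt n)\\
&=\E\langle\nabla f(z_i),\bar g(\theta_i)\rangle+\cO(\alpha\sqrt n)\\
&=\eps\,\E\langle\nabla f(z_k),Jz_k\rangle+\cO(\alpha\sqrt n).
\end{align*}
The first line uses the Lipschitz bounds for $\nabla f$ and $G$, and $\|G_k\|_4\le C\eps$. The second uses \eqref{eq:freeze} given $\F_i$, and $[G(\theta_i,\cdot)]\le Cw(\theta_i)$. The third uses $\bar g(\theta_i)=\eps Jz_i+\cO(\alpha+\|\theta_i\|^2)$ and the bound on $z_k-z_i$.

Similarly, \eqref{eq:freeze0} with $\vartheta=0$ gives $\E\|\E[\Gamma_*(X_k)\mid\F_i]-\Gamma\|\le C\eps$. Replacing $z_k$ by $z_i$ and back, we get
\[
\E\langle\nabla^2f(z_k),\Gamma_*(X_k)\rangle=\E\langle\nabla^2f(z_k),\Gamma\rangle+\cO(\eps\sqrt n).
\]
Let $R=I+\alpha J$, and let $\cK f(z)=\E f(Rz+\eps N)$ with $N\sim\mathcal N(0,\Gamma)$. Another Taylor expansion gives
\[
\cK f(z)-f(z)=\alpha\langle\nabla f(z),Jz\rangle+\tfrac\alpha2\langle\nabla^2f(z),\Gamma\rangle+\cO\bigl(\eps^3(1+\|z\|^3)\bigr).
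\]
Comparing with \eqref{eq:taylor}, and rescaling $f$, we conclude that
\begin{equation}\label{eq:onestep}
|\E f(z_{k+1})-\E\cK f(z_k)|\le C|f|_3\,\eps^3\sqrt n\qquad(k\ge n).
\end{equation}

\paragraph{Step 2: Summation.}
We have $\cK^jh(z)=\E h(R^jz+N_j)$, where $N_j\sim\mathcal N(0,\Sigma_j)$, $\Sigma_0=0$ and $\Sigma_{j+1}=R\Sigma_jR^\top+\alpha\Gamma$. By \eqref{eq:Sigma}, $\Sigma=R\Sigma R^\top+\alpha\Gamma-\alpha^2J\Sigma J^\top$. Hence \eqref{eq:rho} gives
\[
\|\Sigma_j-\Sigma\|\le C(e^{-\mu\alpha j}+\alpha),\qquad|\cK^jh|_3\le Ce^{-\mu\alpha j/2}|h|_3 .
\]
Apply \eqref{eq:onestep} at time $j$ to $f=\cK^{k-1-j}h$, and sum over $n\le j<k$. This gives
\[
|\E h(z_k)-\E\cK^{k-n}h(z_n)|\le C|h|_3\,\eps\sqrt n .
\]
If $k\ge C\ell/\alpha$, then $\|R^{k-n}\|\le\alpha$, so $|\E\cK^{k-n}h(z_n)-\E h(N_{k-n})|\le C\alpha|h|_3$. Interpolating linearly between the two covariance matrices gives
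\[
|\E h(N_{k-n})-\E h(Z)|\le C\|\nabla^2h\|_\infty\|\Sigma_{k-n}-\Sigma\|\le C\alpha|h|_3 .
\]
Finally, $\|z_k-\theta_k/\eps\|\le C\eps$, so replacing $z_k$ by $\theta_k/\eps$ costs $C\eps|h|_3$. This proves Theorem~\ref{thm:gauss}.\qed

\section{Asymptotic Bias Characterization}\label{app:bias}

\subsection{Preliminaries on the Modulus}

By concavity and monotonicity, every modulus satisfies
\begin{equation}\label{eq:conc}
\omega(r)\le\omega(s)\max\{1,r/s\}\le\omega(s)(1+r/s)\qquad(r\ge0,\ s>0).
\end{equation}
In particular, $s\le C\omega(s)$ for $s$ in a bounded set. The substitution $r=e^{-t}$ gives $I_\omega(\alpha)=\int_0^\ell\omega(e^{-t})t^{-1/2}\,\rmd t$. Since $\omega(e^{-t})$ is nonincreasing,
\begin{equation}\label{eq:Iprop}
I_\omega(\alpha^a)\le\sqrt a\,I_\omega(\alpha)\quad(a\ge1),\qquad
\sqrt\ell\,\omega(\eps)\le4\bigl(I_\omega(\alpha^{1/2})-I_\omega(\alpha^{1/4})\bigr).
\end{equation}
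Thus $1+\sqrt\ell\,\omega(\eps)\le CI_\omega(\alpha)$. If $I_\omega(0)<\infty$, then $\sqrt\ell\,\omega(\eps)\to0$.

In the next three lemmas, Assumptions~\ref{a:g}--\ref{a:lin} and~\ref{a:wd} hold, and $\tilde A:=A-\pi_*A$.

\begin{lemma}\label{lem:A}
For $s\in(0,1]$, the following statements hold.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For probability measures $\nu,\nu'$, we have $\|\nu A-\nu'A\|\le C\omega(s)\bigl(1+W(\nu,\nu')/s\bigr)$.
\item There is a measurable $B$ with $\pi_*B=0$, $\ \|B-\tilde A\|_\infty\le C\omega(s)$ and $[B]\le C\omega(s)/s$.
\item $\|\pi_*A-J\|\le C\omega(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|\theta\|=r$. Taking $(\theta',x')=(0,x)$ in \eqref{eq:wd}, and then $\theta'=\theta$, gives
\begin{equation}\label{eq:two}
\|G(\theta,x)-A(x)\theta\|\le\omega(r)r+\kappa(r)r^2,\qquad
\|G(\theta,x)-G(\theta,x')\|\le\omega(r)\dX(x,x')+\kappa(r)r^2 .
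\end{equation}
For $x\ne x'$, choose $r=\dX(x,x')$ and maximize over the direction of $\theta$. We obtain
\begin{equation}\label{eq:Amod}
\|A(x)-A(x')\|\le3\omega(r)+3\kappa(r)r\le C_1\omega(r)\le C_1\omega(s)\bigl(1+\dX(x,x')/s\bigr).
\end{equation}
Integrating against couplings of $\nu$ and $\nu'$ proves (1).

For (2), take $B=\tilde A$ if the metric is discrete. Otherwise, replace each entry $a$ of $A$ by the function $x\mapsto\inf_y\{a(y)+C_1\omega(s)\dX(x,y)/s\}$. This function has Lipschitz constant at most $C_1\omega(s)/s$, and by \eqref{eq:Amod} it lies between $a-C_1\omega(s)$ and $a$. Subtracting its $\pi_*$-mean gives the corresponding entry of $B$.

For (3), let $\|\theta\|=s$. By \eqref{eq:two}, \eqref{eq:pi} and part (1),
\[
\bar g(\theta)=\pi_\theta G(\theta,\cdot)=(\pi_*A)\theta+\cO(s\omega(s)).
\]
On the other hand, $\bar g(\theta)=J\theta+\cO(s^2)$. Subtract and divide by $s$.
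\end{proof}

\subsection{The Correlation Series}

\begin{lemma}\label{lem:m}
We have $\|m_n\|\le CI_\omega(\alpha)$. If $I_\omega(0)<\infty$, then $m:=\lim_{s\to\infty}m_s$ exists, and $\|m-m_n\|\le C(I_\omega(0)-I_\omega(\alpha))$.
\end{lemma}

\begin{proof}
Write $g_*(X_j^*)=\{\hat g(X_j^*)-u(X^*_{j-1})\}+\{u(X^*_{j-1})-u(X^*_j)\}$. The first part is a bounded martingale difference and the second telescopes. Hence
\begin{equation}\label{eq:sum}
\Bigl\|\sum_{j=1}^sg_*(X_j^*)\Bigr\|_2\le C\sqrt s .
\end{equation}
Since $\pi_*g_*=0$, we may replace $A$ by $\tilde A$ in \eqref{eq:mn}. For $1\le s\le s'\le2s$, stationarity and the Markov property give
\[
m_{s'}-m_s=\E\Bigl[(P_*^s\tilde A)(X_0^*)\sum_{j=0}^{s'-s-1}g_*(X^*_{-j})\Bigr].
\]
By \eqref{eq:basic} and Lemma~\ref{lem:A}(1), $\|P_*^s\tilde A\|_\infty\le C\omega(\lambda^s)$. Therefore
\[
\|m_{s'}-m_s\|\le C\sqrt s\,\omega(\lambda^s)\le C\int_{s/2}^s\omega(\lambda^t)\,t^{-1/2}\,\rmd t .
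\]
Summing over dyadic blocks, we obtain, for all $s'\ge s\ge1$,
\[
\|m_{s'}-m_s\|\le C\int_{s/2}^{s'}\omega(\lambda^t)\,t^{-1/2}\,\rmd t\le C\bigl(I_\omega(\lambda^{s'})-I_\omega(\lambda^{s/2})\bigr).
\]
With $s=1$ and $s'=n$, this gives $\|m_n\|\le C+CI_\omega(\alpha^3)\le CI_\omega(\alpha)$. If $I_\omega(0)<\infty$, the same estimate shows that $(m_s)$ is a Cauchy sequence. The last claim follows by taking $s=n$ and $s'\to\infty$, since $\lambda^{n/2}\le\alpha$.
\end{proof}

\subsection{The Bias Equation}

Define $e_\alpha:=\sqrt\ell\,\omega(\eps)+1$ if $p=1$, and $e_\alpha:=\sqrt\ell\,\omega(\eps)+\kappa(\eps)$ if $p\ge2$. Note that $\eps\le Ce_\alpha$.

\begin{lemma}\label{lem:key}
With the clock of Appendix~\ref{app:restart}, for all $k\ge2n$,
\[
\E G(\theta_k,X_k)=J\,\E\theta_k+\alpha m_n+\E\rho(\theta_{k-n})+\cO(\alpha e_\alpha).
\]
\end{lemma}

\begin{proof}
Put $i=k-n$, $D_j=\theta_j-\theta_i$ and $r=\max\{\|\theta_i\|,\|\theta_k\|\}$. Then $\E[\kappa(r)r^2]\le C\alpha e_\alpha$. For $p=1$ this holds because $\kappa$ is bounded. For $p\ge2$ it follows from $\kappa(r)\le\kappa(\eps)(1+r/\eps)$ and \eqref{eq:warm}.

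\paragraph{Step 1: Linearization along the displacement.}
By \eqref{eq:conc}, \eqref{eq:warm} and the Cauchy--Schwarz inequality, $\E[\omega(r)\|D_k\|]\le C\omega(\eps)\alpha\sqrt n$. Hence \eqref{eq:wd} gives
\[
\E G(\theta_k,X_k)=\E G(\theta_i,X_k)+\E[A(X_k)D_k]+\cO(\alpha e_\alpha).
\]

\paragraph{Step 2: The lagged term.}
Condition on $\F_i$. Integrate the second inequality in \eqref{eq:two} against couplings of the conditional law of $X_k$ with $\pi_{\theta_i}$. By \eqref{eq:freeze},
\[
\bigl\|\E[G(\theta_i,X_k)\mid\F_i]-\bar g(\theta_i)\bigr\|\le C\omega(\|\theta_i\|)\bigl(\alpha^2+\alpha\sqrt n+\alpha n\|\theta_i\|\bigr)+\kappa(\|\theta_i\|)\|\theta_i\|^2 .
\]
By \eqref{eq:conc} and \eqref{eq:warm}, the right side has expectation $\cO(\alpha e_\alpha)$. Thus
\[
\E G(\theta_i,X_k)=J\,\E\theta_i+\E\rho(\theta_i)+\cO(\alpha e_\alpha).
\]

\paragraph{Step 3: The correlation term.}
Take $B$ from Lemma~\ref{lem:A}(2) with $s=\eps$. Parts (2) and (3) of that lemma give $\|A-J-B\|_\infty\le C\omega(\eps)$, so
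\[
\E[A(X_k)D_k]=J\,\E D_k+\E[B(X_k)D_k]+\cO(\alpha e_\alpha).
\]
Let $B_t=P_*^tB$. By \eqref{eq:basic}, $\|B_t\|_\infty+[B_t]\le C\lambda^t\omega(\eps)/\eps$. For $i\le j<k$, write $t=k-1-j$. Since $D_i=0$,
\begin{align*}
\E[B(X_k)D_k]&=\sum_{j=i}^{k-1}\E\bigl[B_t(X_{j+1})D_{j+1}-B_{t+1}(X_j)D_j\bigr]\\
&=\sum_{j=i}^{k-1}\E\bigl[\bigl((P_{\theta_j}-P_*)B_t\bigr)(X_j)\,D_j\bigr]+\alpha\sum_{j=i}^{k-1}\E\bigl[B_t(X_{j+1})\,g(\theta_j,X_{j+1})\bigr].
\end{align*}
The terms containing $\xi_{j+1}$ vanish by Assumption~\ref{a:noise}. The $j$th term of the first sum has norm at most $C[B_t]\|\theta_j\|_2\|D_j\|_2\le C\lambda^t\omega(\eps)\alpha\sqrt n$.

In the second sum, replacing $g_{\theta_j}$ by $g_*$ changes the $j$th expectation by $\cO(\|B_t\|_\infty\eps)$. Replacing the law of $X_{j+1}$ by $\pi_*$ then changes it by $\cO([B_tg_*]\eps)$, by \eqref{eq:warm} and $j\ge n$. Both errors are $\cO(\lambda^t\omega(\eps))$. Summing over $t$, we obtain
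\[
\E[B(X_k)D_k]=\alpha\sum_{t=0}^{n-1}\pi_*(B_tg_*)+\cO(\alpha e_\alpha)
=\alpha\,\E\Bigl[B(X_n^*)\sum_{j=1}^ng_*(X_j^*)\Bigr]+\cO(\alpha e_\alpha).
\]
With $\tilde A$ in place of $B$, the last expectation equals $m_n$. By \eqref{eq:sum}, this replacement changes it by $\cO(\omega(\eps)\sqrt n)$. Hence
\[
\E[A(X_k)D_k]=J\,\E D_k+\alpha m_n+\cO(\alpha e_\alpha).
\]
Combining the three steps, and using $\theta_i+D_k=\theta_k$, proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:bound} and~\ref{thm:exact}}

Suppose that, for a fixed vector $v$ and numbers $\eta_\alpha\ge0$,
\begin{equation}\label{eq:v}
\|\E\rho(\theta_j)-\alpha v\|\le\alpha\eta_\alpha\qquad\text{for all }j\ge C\ell/\alpha .
\end{equation}
Since $\pi_*u=0$, \eqref{eq:warm} gives $\E Y_k-\E\theta_k=\cO(\alpha\eps)$ for $k\ge n$. Put $y_k=\E Y_k+\alpha J^{-1}(m_n+v)$, and note that $\|y_k\|\le C$. By \eqref{eq:Y} and Lemma~\ref{lem:key}, for $k\ge C\ell/\alpha+2n$,
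\[
y_{k+1}=(I+\alpha J)y_k+\cO\bigl(\alpha^2(e_\alpha+\eta_\alpha)\bigr).
\]
Iterate this relation using \eqref{eq:rho}. After $4\ell/(\mu\alpha)$ further steps, the initial value contributes at most $C\alpha^2$. Therefore, for $k\ge C\ell/\alpha$ with a larger $C$,
\begin{equation}\label{eq:master}
\E\theta_k=-\alpha J^{-1}(m_n+v)+\cO\bigl(\alpha(e_\alpha+\eta_\alpha)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
By \eqref{eq:rho} and \eqref{eq:warm}, condition \eqref{eq:v} holds with $v=0$ and $\eta_\alpha=C$. By Lemma~\ref{lem:m} and \eqref{eq:Iprop}, $\|m_n\|+e_\alpha+1\le CI_\omega(\alpha)$. Now apply \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:m}, the series converges to $m$, and $m_n\to m$. The hypotheses also give $e_\alpha\to0$. Take $v=\E Q(Z)$.

For (1), it remains to prove \eqref{eq:v} with $\eta_\alpha\to0$. Fix $\delta>0$. By Assumption~\ref{a:Q} and \eqref{eq:rho}, we have $\|\rho(\theta)-Q(\theta)\|\le\delta\|\theta\|^2+C_\delta\|\theta\|^4$ for all $\theta$. Since $Q$ is continuous and has quadratic growth, there is a smooth compactly supported $h$ with $\|Q(z)-h(z)\|\le\delta(1+\|z\|^4)$ for all $z$. Now use $Q(\theta_j)=\alpha Q(\theta_j/\eps)$, the fourth moment bound, and Theorem~\ref{thm:gauss} for the coordinates of $h$. This gives \eqref{eq:v} with $\eta_\alpha\le C\delta+C'_\delta\,\eps\sqrt\ell$. As $\delta$ is arbitrary, (1) follows from \eqref{eq:master}.

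For (2), the bound $\|\rho(\theta)-Q(\theta)\|\le C\|\theta\|^{2+\gamma}$ holds for all $\theta$, and Theorem~\ref{thm:gauss} applies directly to the coordinates of $Q$. Thus we may take $\eta_\alpha=C(\eps^\gamma+\eps\sqrt\ell)$. Moreover, $e_\alpha\le C\eps^\gamma\sqrt\ell$, and Lemma~\ref{lem:m} gives $\|m-m_n\|\le C\alpha^\gamma$. Substituting these bounds into \eqref{eq:master} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cases}}

By Lemma~\ref{lem:poisson}, $\|G(\theta,x)-G(\theta',x')\|\le C(\|\theta-\theta'\|+\dX(x,x'))$ for $r\le1$. Since \eqref{eq:wd} is local, this proves (1).

Under the hypothesis of (2), for small $r$,
\[
G(\theta,x)-G(\theta',x')-A(x)(\theta-\theta')=(A(x)-A(x'))\theta'+\cO(r^2)=\cO\bigl(r\,\dX(x,x')+r^2\bigr).
\]
This is \eqref{eq:wd} with the stated moduli. By \eqref{eq:pi},
\[
\bar g(\theta)=(\pi_\theta A)\theta+\cO(\|\theta\|^2)=(\pi_*A)\theta+\cO(\|\theta\|^2).
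\]
In the setting of \citep{HMSW}, the function $g_*':=\partial_\theta g(0,\cdot)$ is Lipschitz, and $g_\theta-g_*=g_*'\theta+\cO(\|\theta\|^2)$ uniformly. By \eqref{eq:basic}, $P_\theta(g_\theta-g_*)=(P_*g_*')\theta+\cO(\|\theta\|^2)$. Adding \eqref{eq:wdstar} gives the required expansion of \eqref{eq:G}.\qed

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Dividing $\omega$ by a constant, we may assume that $\omega(1)=1$. We shall obtain \eqref{eq:wd} with modulus $C\eta\omega$, where $\eta>0$ can be taken as small as we wish, so this normalization loses nothing. Put $\omega_j=\omega(e^{-j})$. By \eqref{eq:conc}, $\omega_{j+1}\le\omega_j\le e\,\omega_{j+1}$. Let $\iota=1$ for the first model and $\iota=0$ for the second.

\paragraph{Step 1: The feedback function.}
Equip $\mathbb S=\{-1,1\}^{\{1,2,\dots\}}$ with the metric $d_0(a,a')=\sum_{j\ge1}2^{-j}|a_j-a_j'|$. Let $\Maj_j(a)=\operatorname{sign}(a_1+\dots+a_j)$, with $\operatorname{sign}0=0$. This function is odd, and $[\Maj_j]\le2^j$. Define $F_0=0$ and, for integers $N\ge1$,
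\[
F_N=\omega_N\Maj_N+\iota\sum_{j=1}^{N-1}(\omega_j-\omega_{j+1})\Maj_j,\qquad
F_\infty=\iota\sum_{j\ge1}(\omega_j-\omega_{j+1})\Maj_j .
\]
Extend $N\mapsto F_N$ to $[0,\infty)$ by linear interpolation. With $\tau(s)=\max\{0,\log(1/|s|)\}\in[0,\infty]$, put
\[
f(s,a)=F_{\tau(s)}(a),\qquad\varphi(\theta,a)=\eta\int_0^\theta f(s,a)\,\rmd s .
\]
Then $|f|\le1$, $f(s,\cdot)=0$ for $|s|\ge1$, and $\varphi$ is odd in $a$. For all integers $N\ge0$, we have $\|F_N-F_\infty\|_\infty\le2\omega_N$, and hence $\|F_{N+1}-F_N\|_\infty\le4\omega_N$. It follows that
\begin{equation}\label{eq:f1}
|f(s,a)-F_\infty(a)|\le2e\,\omega(|s|),\qquad|\partial_sf(s,a)|\le4e\,\omega(|s|)/|s|,
\end{equation}
where the second bound holds almost everywhere and $f(\cdot,a)$ is locally Lipschitz away from zero. Consequently, for $s$ between $\vartheta$ and $\theta$,
\begin{equation}\label{eq:f2}
|f(s,a)-f(\vartheta,a)|\le C\,\omega(\max\{|\vartheta|,|\theta|\})\,\min\{1,|\theta-\vartheta|/|\vartheta|\}.
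\end{equation}
Indeed, the second bound in \eqref{eq:f1} gives this when $|\theta-\vartheta|<|\vartheta|/2$, and the first gives it otherwise. The minimum is read as $1$ when $\vartheta=0$.

For $0<|s|\le r\le1$, the bound $\omega_j\le\omega(r)(1+e^{-j}/r)$ gives
\[
[f(s,\cdot)]\le\sum_{j=1}^{\lceil\tau(s)\rceil}2^j\omega_j\le C\omega(r)\bigl(|s|^{-\log2}+1/r\bigr).
\]
Take $r=\min\{|\theta|,1\}$ and integrate in $s$. Since $\log2<1$, we obtain
\begin{equation}\label{eq:f3}
[\varphi(\theta,\cdot)]\le C\eta\,\omega(\min\{|\theta|,1\}).
\end{equation}
Fix $\eta\le1/4$ so small that the right side of \eqref{eq:f3} is at most $1/4$.

\paragraph{Step 2: The model.}
Let $\X=\mathbb S\times[-1,1]$, with metric $d_0(a,a')+|y-y'|$. Given a fair random sign $\zeta$, let $P_\theta$ make the transition
\[
(a,y)\longmapsto\bigl((\zeta,a_1,a_2,\dots),\ \varphi(\theta,a)\bigr),\qquad\text{and let}\qquad g(\theta,(a,y))=-\theta+a_1+y .
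\]
If two copies use the same sign, their new distance is at most $\frac34d_0(a,a')+\frac14|\theta-\theta'|$. This proves Assumption~\ref{a:P} and the claims about the Wasserstein $2$-distance.

Under $\pi_\theta$, the sequence $a$ is uniform and $y=\varphi(\theta,(a_2,a_3,\dots))$. Since $\varphi$ is odd in $a$, we get $\bar g(\theta)=-\theta$. So Assumptions~\ref{a:g}--\ref{a:lin} and~\ref{a:Q} hold, with $J=-1$ and $Q=0$. Since $P_*g_*=0$, we have $u=0$, $\Gamma=1$, $\Sigma=1/2$, and
\[
G(\theta,(a,y))=-\theta+\varphi(\theta,a).
\]
By \eqref{eq:f1} and \eqref{eq:f3}, condition \eqref{eq:wd} holds with $A=-1+\eta F_\infty$, with modulus $C\eta\omega$, and without the term in $\kappa$. If $\iota=0$, then $A$ is constant, so $b=0$.

Writing $X_k=(a^{(k)},y_k)$, the recursion becomes
\begin{equation}\label{eq:lowrec}
\theta_{k+1}=(1-\alpha)\theta_k+\alpha\zeta_{k+1}+\alpha\varphi(\theta_k,a^{(k)}).
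\end{equation}
Let $\alpha\le1/2$. For two copies driven by the same signs, $|\theta-\theta'|+d_0(a,a')$ contracts by the factor $1-3\alpha/4$ at every step. The compact set $[-2,2]\times\mathbb S$ is preserved. Hence $(\theta_k,a^{(k)})$ has a unique invariant law. So does the full chain, because $y_{k+1}$ is a function of $(\theta_k,a^{(k)})$.

\paragraph{Step 3: Reduction to a correlation.}
Consider the two-sided stationary chain, and write $a=a^{(0)}=(\zeta_0,\zeta_{-1},\dots)$. By \eqref{eq:lowrec}, $\Bias(\alpha)=\E\varphi(\theta_0,a)$. In this proof let $n=\lceil4\ell\rceil$, and put
\[
\vartheta=\theta_{-n},\qquad S=a_1+\dots+a_n,\qquad D=\theta_0-\vartheta .
\]
The signs $a_1,\dots,a_n$ are independent of $\F_{-n}$, which determines $\vartheta$ and the other coordinates of $a$. By \eqref{eq:lowrec}, $|D-\alpha S|\le2\alpha\sum_{j=-n}^{-1}|\theta_j|$. Theorems~\ref{thm:moments} and~\ref{thm:gauss} therefore give
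\begin{equation}\label{eq:lowfacts}
\|D-\alpha S\|_4\le C\alpha\eps n,\qquad\|D\|_4\le C\alpha\sqrt n,\qquad\vartheta/\eps\Rightarrow\mathcal N(0,1/2).
\end{equation}

Reverse the first $n$ signs of $a$, and call the result $a'$. Then $(\vartheta,a')$ has the same law as $(\vartheta,a)$, and $d_0(a',-a)\le2^{1-n}$. Since $\varphi$ is odd and Lipschitz in $a$, it follows that $\E\varphi(\vartheta,a)=\cO(2^{-n})=\cO(\alpha^2)$.

By \eqref{eq:f2}, \eqref{eq:conc} and H\"older's inequality,
\[
\E\bigl|\varphi(\theta_0,a)-\varphi(\vartheta,a)-\eta f(\vartheta,a)D\bigr|
\le C\omega(\eps)\,\Bigl\|1+\frac{|\vartheta|+|\theta_0|}\eps\Bigr\|_4\,\|D\|_4\,\bigl\|\min\{1,|D|/|\vartheta|\}\bigr\|_2 .
\]
The last factor tends to zero, because $D/\eps\to0$ in probability and the limit law of $\vartheta/\eps$ has no atom at zero. So the right side is $o(\alpha\omega(\eps)\sqrt\ell)$.

By \eqref{eq:f1}, $\|f(\vartheta,a)\|_2\le\iota+C\omega(\eps)$. Hence replacing $D$ by $\alpha S$ costs $\cO((\iota+\omega(\eps))\alpha\eps n)$. Since $\omega(\eps)\ge\eps$, these estimates combine to give
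\begin{equation}\label{eq:lowmain}
\Bias(\alpha)=\eta\alpha\,\E[f(\vartheta,a)S]+o\bigl(\alpha\,(\iota+\omega(\eps)\sqrt\ell)\bigr).
\end{equation}

\paragraph{Step 4: Size of the correlation.}
For $j\le n$, put $S_j=a_1+\dots+a_j$. H\"older's inequality gives
\[
\E[\Maj_j(a)S\mid\F_{-n}]=\E|S_j|\ge\frac{(\E S_j^2)^{3/2}}{(\E S_j^4)^{1/2}}\ge\sqrt{j/3}.
\]
For $j>n$, the same conditional expectation is nonnegative. Indeed, given $\F_{-n}$, the value $\Maj_j(a)$ is then a nondecreasing function of the centered variable $S$. Since $f(\vartheta,\cdot)$ is a nonnegative combination of majorities, $\E[f(\vartheta,a)S\mid\F_{-n}]\ge0$ almost surely.

By \eqref{eq:lowfacts}, the event $\{\eps/e\le|\vartheta|\le\eps\}$ has probability at least $c$ for small $\alpha$. On this event, $f(\vartheta,\cdot)$ is a convex combination of functions $F_N$ with integer indices $\ell/2-1\le N\le\ell/2+2$. For these indices,
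\[
\sqrt3\,\E[F_N(a)S\mid\F_{-n}]\ge\omega_N\sqrt N+\iota\sum_{j=1}^{N-1}(\omega_j-\omega_{j+1})\sqrt j .
\]
If $\iota=0$, the right side is at least $c\,\omega(\eps)\sqrt\ell$, and \eqref{eq:lowmain} proves part (2). If $\iota=1$, summation by parts turns the right side into
\[
\sum_{j=1}^N\omega_j\bigl(\sqrt j-\sqrt{j-1}\bigr)\ge\frac1{2e}\int_0^N\omega(e^{-t})\,t^{-1/2}\,\rmd t\ge\frac1{2e}I_\omega(\alpha^{1/4})\ge\frac1{4e}I_\omega(\alpha).
\]
By \eqref{eq:Iprop}, the error in \eqref{eq:lowmain} is $o(\alpha I_\omega(\alpha))$. This proves part (1).\qed

\subsection{Proof of Proposition~\ref{prop:needed}}

Let $\X=[-1,1]^2$ with the metric $|x-x'|+|y-y'|$, and let $\psi$ be the projection of $\R$ onto $[-1,1]$. Let the $\xi_k$ be fair signs, and let $g(\theta,(x,y))=-\theta+y$. The kernel $P_\theta$ is the deterministic map $(x,y)\mapsto(\psi(\theta),\chi(\psi(\theta),x))$. In the three models, respectively,
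\[
10\,\chi(t,x)=t\sqrt{x_++t^2},\qquad10\,\chi(t,x)=t^2\sin(\log|t|),\qquad10\,\chi(t,x)=\min\{|t-x|,t^2\},
\]
with $\chi(0,x)=0$.

On $[-1,1]^2$, each $\chi$ is $\frac14$-Lipschitz in $t$ and $\frac1{10}$-Lipschitz in $x$. So the kernel contracts in one step and is Lipschitz in $\theta$, and $\bar g(\theta)=-\theta+\chi(\psi(\theta),\psi(\theta))$ is strongly monotone. For two copies with the same noise, $|\theta-\theta'|+\frac\alpha4|x-x'|$ contracts by the factor $1-\alpha/2$. The set $\{|\theta|\le2\}$ is preserved, so there is a unique invariant law.

We have $\hat g(x,y)=y$ and $(P_\theta-P_*)\hat g(x,y)=\chi(\psi(\theta),x)$. Thus \eqref{eq:wdstar} holds, with $\Lambda_*=\sqrt{x_+}/10$ in the first model and $\Lambda_*=0$ in the other two. The nonsingularity condition of \citep{HMSW} holds because $\pi_*\Lambda_*=0$ and $\partial_\theta g=-1$. The statements about our own assumptions follow from the formula for $\bar g$ and from $G=-\theta+\chi(\psi(\theta),x)$. In the second model $|\partial_t\chi|\le|t|$, so \eqref{eq:wd} holds with $A=-1$, $\omega(r)=\min\{r,1\}$ and every $\kappa$. In the third model $\bar g(\theta)=-\theta$, and Proposition~\ref{prop:cases}(2) applies with $A=-1$, so $b=0$.

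In stationarity, $y_1=\chi(\psi(\theta_0),\psi(\theta_{-1}))$ and $\Bias(\alpha)=\E y_1$. In all three models $|\chi(t,x)|\le|t|(|x|+|t|)^{1/2}$, so Theorem~\ref{thm:moments} gives $\E|y_1|=\cO(\alpha^{3/4})$. We also have $\theta_0=\alpha\sum_{j\ge0}(1-\alpha)^j(\xi_{-j}+y_{-j})$. Lindeberg's theorem now gives $\theta_0/\eps\Rightarrow Z\sim\mathcal N(0,1/2)$. The fourth moments of $\theta_0/\eps$ are bounded, which supplies the uniform integrability used below. Finally, $|\theta_0-\theta_{-1}|/\alpha$ is bounded and tends to $1$ in probability.

In the first model,
\[
\Bias(\alpha)=\E\chi(\psi(\theta_0),\psi(\theta_0))+\cO(\alpha)=\tfrac1{10}\bigl(\E Z_+^{3/2}+o(1)\bigr)\alpha^{3/4}.
\]
In the second model, with $\mathrm i$ the imaginary unit,
\[
\Bias(\alpha)/\alpha=\tfrac1{10}\operatorname{Im}\bigl(\alpha^{\mathrm i/2}\,\E|Z|^{2+\mathrm i}\bigr)+o(1).
\]
The moment $\E|Z|^{2+\mathrm i}$ equals $\pi^{-1/2}$ times Euler's gamma function at $(3+\mathrm i)/2$. It is therefore nonzero, and the right side has no limit. In the third model, $\Bias(\alpha)/\alpha\to\frac1{10}\E\min\{1,Z^2\}>0$.\qed

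\section{Examples Satisfying the $\WD_\omega$ Condition}\label{app:examples}

\paragraph{Details for Example~\ref{ex:mh}.}
Put $V_\theta(x,y)=U(\theta,x)-U(\theta,y)$, and let $\beta_\theta=\min\{1,e^{V_\theta}\}$ be the acceptance probability. Then
\[
P_\theta f(x)=f(x)+\int\beta_\theta(x,y)\bigl(f(y)-f(x)\bigr)q(x,y)\,\nu(\rmd y).
\]
The function $\beta_\theta q$ is bounded away from zero and is uniformly Lipschitz in $\theta$. Assumption~\ref{a:P} follows, with the contraction given by Doeblin's condition. The explicit form of $\pi_\theta$ shows that $\bar g$ is $C^3$, which gives all the hypotheses on the mean field.

Let $\dot\beta=\mathbf 1\{V_0<0\}\,e^{V_0}\,\partial_\theta V_\theta|_{\theta=0}$, and let $\|\theta\|,\|\theta'\|\le r\le1$. If $|V_0(x,y)|>Cr$, then $V_\theta(x,y)$ keeps its sign on the ball of radius $r$, and
\[
|\beta_\theta-\beta_{\theta'}-\dot\beta\,(\theta-\theta')|\le Cr\|\theta-\theta'\| .
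\]
For each $x$, the remaining points $y$ have $\nu$-measure $\cO(r^\gamma)$, and on them the left side is $\cO(\|\theta-\theta'\|)$. Hence, uniformly in $x$,
\[
(P_\theta-P_{\theta'})\hat g(x)=\Lambda_*(x)(\theta-\theta')+\cO(r^\gamma\|\theta-\theta'\|),
\]
where $\Lambda_*(x)=\int(\hat g(y)-\hat g(x))\,\dot\beta(x,y)\,q(x,y)\,\nu(\rmd y)$. With $g_*'=\partial_\theta g(0,\cdot)$, the increment of the second term in \eqref{eq:G} is
\[
P_\theta(g_\theta-g_{\theta'})+(P_\theta-P_{\theta'})(g_{\theta'}-g_*)=(P_*g_*')(\theta-\theta')+\cO(r\|\theta-\theta'\|).
\]
Since the metric is discrete, $[G(\theta',\cdot)]\le2\|G(\theta',\cdot)\|_\infty\le Cr$. So \eqref{eq:wd} holds with $A=\Lambda_*+P_*g_*'$ and $\omega(r)=\kappa(r)=C\min\{r,1\}^\gamma$.

\paragraph{Details for Example~\ref{ex:proj}.}
Use the same Gaussian vector in two copies of the chain. Since $\Pi$ is nonexpansive, Assumption~\ref{a:P} follows.

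Let $f$ be bounded and measurable, and let $N$ be a standard Gaussian vector. Differentiating the Gaussian density shows that $(v,s)\mapsto\E f(\Pi(v+sN))$ has bounded derivatives of every order on $\{s\ge\inf\sigma\}$. Composing this map with $(a,\sigma)$ gives, uniformly in $x$ as $\theta\to0$,
\[
P_\theta f=P_*f+(T_1f)[\theta]+(T_2f)[\theta,\theta]+\cO(\|\theta\|^3),
\]
where the linear map $T_1f$ and the bilinear map $T_2f$ are Lipschitz functions of $x$. Apply this expansion to $\hat g$ and to the first two Taylor coefficients of $g_\theta$. We obtain
\[
G(\theta,x)=A(x)\theta+H(x)[\theta,\theta]+\cO(\|\theta\|^3),
\]
with $A$ and $H$ Lipschitz. Thus \eqref{eq:wd} holds with $\omega(r)=\kappa(r)=C\min\{r,1\}$.

It remains to expand the mean field. Let $\hat A=\sum_{t\ge0}P_*^t(A-\pi_*A)$. Both parts of \eqref{eq:pi} together give
\[
\pi_\theta A-\pi_*A=\pi_\theta(P_\theta-P_*)\hat A=\pi_*\bigl((T_1\hat A)[\theta]\bigr)+\cO(\|\theta\|^2).
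\]
Since $\bar g(\theta)=\pi_\theta G(\theta,\cdot)$, we conclude that $\bar g(\theta)=J\theta+Q(\theta)+\cO(\|\theta\|^3)$, where
\[
J=\pi_*A,\qquad Q(\theta)=(\pi_*H)[\theta,\theta]+\pi_*\bigl((T_1\hat A)[\theta]\bigr)\theta .
\]
So all hypotheses of Theorem~\ref{thm:exact}(2) hold with $\gamma=1$.

\end{document}
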